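# Plug-in Regression and the Price of Good Leverage Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust estimate of the joint scatter matrix yields a regression for every split of the variables into carriers and responses. We determine what this symmetry costs. For independent carriers and errors with finite variances and Fisher informations, we derive an information bound for the slope obtained from any affine equivariant scatter estimator whose shape converges. It adds an explicit term to the usual bound and is attained at smooth models. At a Gaussian model in which a fraction $\varepsilon$ of good leverage points moves away, a plug-in slope with maximum bias $b$ keeps a limiting variance of at least $(1-\varepsilon)^{-1}(b+\sqrt{1+b^2})^{-4}$, whereas that of least squares tends to zero. This is sharp for $\varepsilon<1/2$ and $b$ above the bias of MCD regression. The obstruction extends to all equivariant methods whose forward and reverse coefficients vanish together. With three or more variables no such method is both robust and efficient uniformly in the design. With two variables we construct one that is.

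**Key words:** Convolution theorem; Equivariance; Maximum bias; Minimum covariance determinant; Reweighting.

## 1 Introduction

Consider $p$ carriers $x$ and $q$ responses $y$ related by $y=\mathcal B^tx+\alpha+e$, with errors $e$ independent of $x$. Put $z=(x^t,y^t)^t$ and $d=p+q$. A *scatter estimator* assigns to an $n\times d$ dataset $Z$ a positive definite matrix $\hat S(Z)$ such that $\hat S(ZM^t+1_na^t)=M\hat S(Z)M^t$ for all nonsingular $M$ and all $a$. The corresponding *plug-in estimator* of the slope is

$$\hat{\mathcal B}=\hat S_{xx}^{-1}\hat S_{xy}.\tag{1}$$

The empirical covariance matrix gives least squares. Maronna and Morgenthaler (1986) inserted M-estimators in (1), Ollila et al. (2002, 2003) sign and rank covariance matrices, and Croux et al. (2003) S-estimators. Rousseeuw, Van Aelst, Van Driessen and Agulló (2004) inserted the minimum covariance determinant (MCD) estimator of Rousseeuw (1984).

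Rousseeuw et al. (2004) point out that one scatter estimate serves all splits of the variables. Yet the method they recommend ends with a step that is tied to a single split: least squares on the points with small residuals. This step readmits the good leverage points, which the MCD had discarded. Was it necessary to give up the symmetry, or could a better scatter estimator have used these points?

**Example 1.** Let $P_{\varepsilon,\tau}$ be the model with $\mathcal B=0$, $\alpha=0$, $e\sim N(0,I_q)$ and

$$x\sim(1-\varepsilon)N(0,I_p)+\varepsilon N(0,\tau^2I_p),\qquad 0<\varepsilon<1,\ \tau>1 .$$

For large $\tau$ the second component consists of good leverage points. Each least squares coefficient has asymptotic variance $1/\sigma^2$, where $\sigma^2=1-\varepsilon+\varepsilon\tau^2$. Deleting the second component raises this to $1/(1-\varepsilon)$. For $\varepsilon=0.1$ and $\tau=10$ the two values are $0.09$ and $1.11$.

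Now write (1) as $\hat S_{xx}^{-1}(\hat S_{xy}\hat S_{yy}^{-1})\hat S_{yy}$. The middle factor is the transposed slope of the reverse regression of $x$ on $y$. For that regression the good leverage points are vertical outliers and carry almost no information. This suggests that (1) can only become more precise by letting $\hat S_{xx}$ grow, which is what a robust estimator tries to prevent. We will make this exact.

The efficiencies reported for (1) concern particular scatter estimators, mostly at elliptical joint distributions. Nordhausen and Tyler (2015) studied its consistency under skewed errors. We know of no lower bound for the whole class. Bounded-influence regression is known to lose efficiency at heavy-tailed designs (Maronna et al. 1979), but we do not assume bounded influence. Nor does high breakdown alone cause such a loss, as MM-estimators show (Yohai 1987; Kudraszow and Maronna 2011).

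Section 2 gives the information bound, and Section 3 the exchange rate between bias and variance. Section 4 replaces the plug-in formula by a qualitative symmetry condition. Section 5 treats the reweighting step and Section 6 concludes. The proofs are collected in the Appendix.

Throughout, $p$ and $q$ are fixed and samples are i.i.d. Estimators are measurable and defined on an affine invariant collection of datasets, none contained in a hyperplane, whose probability tends to one. By equivariance we take $\mathcal B=0$, $\alpha=0$ and $Ex=0$, $Ee=0$ at the regression model. We write $P$ for the distribution of $z$, and $\Phi=N(0,I_d)$.

## 2 Efficiency of plug-in regression

We call the model *regular* if $x$ and $e$ have finite covariance matrices $V_x,V_e$ and densities $g,f$ whose square roots have square integrable weak gradients. The scores $\psi_x=-\nabla g/g$ and $\psi_e=-\nabla f/f$ then have finite covariance matrices $J_x$ and $J_e$. The usual information bound for $\operatorname{vec}\mathcal B$ is

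$$\Omega_0=J_e^{-1}\otimes V_x^{-1}.$$

The *shape* of $\hat S$ is $\hat S/(\det\hat S)^{1/d}$, and $D^+$ denotes the Moore–Penrose inverse of $D$.

**Theorem 1.** *At a regular model, suppose that the shape of $\hat S$ converges in probability to $S$ and that $\sqrt n\operatorname{vec}\hat{\mathcal B}$ converges in distribution. Then $S=\operatorname{diag}(S_x,S_e)$, and the limit law is the convolution of $N(0,\Omega)$ with another distribution, where*

$$\Omega=\Omega_0+\Delta D^+\Delta,\qquad \Delta=S_e\otimes S_x^{-1}-\Omega_0,\qquad D=V_e\otimes J_x-\Omega_0 .\tag{2}$$

*Moreover, $\Omega=\Omega_0$ if and only if $S$ is proportional to $\operatorname{diag}(V_x,J_e^{-1})$.*

An efficient scatter estimator must therefore estimate the covariance of the carriers and the inverse information of the errors. At Gaussian errors it must have the same limiting shape as the empirical covariance matrix.

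The proof uses two shears, which add a multiple of $x$ to $y$ and a multiple of $y$ to $x$. Their joint information matrix is familiar from independent component analysis (Cardoso 1998). The point here is that a plug-in slope is forced to respond to both.

By equivariance, $MSM^t=S$ whenever $z\mapsto Mz+a$ preserves $P$. We call such an $S$ *admissible*. We call the model *smooth* if $z$ has density $\exp(-\rho)$, where $\rho$ has bounded continuous second derivatives and $\rho(z)\ge c\|z\|-c'$ for some $c>0$. Smooth models are regular, and they include $P_{\varepsilon,\tau}$.

**Theorem 2.** *For every smooth model and every admissible positive definite $S=\operatorname{diag}(S_x,S_e)$, there is a scatter estimator with $\hat S\to S$ in probability and $\sqrt n\operatorname{vec}\hat{\mathcal B}\to N(0,\Omega)$.*

Some loss occurs even without any demand for robustness.

**Corollary 1.** *(a) In Theorem 1, let the $d$ coordinates of $(x,e)$ be i.i.d., and let $j$ be the product of their variance and their Fisher information. Then the efficiency relative to $\Omega_0$ is at most $(1+1/j)/2$.*

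*(b) At every smooth model some plug-in estimator, depending on the model, has asymptotic covariance matrix smaller than $2\Omega_0$.*

For Laplace variables the ceiling in (a) is 75%. Since $j$ can be arbitrarily large, the infimum over smooth models of the best attainable efficiency is exactly $1/2$.

**Example 1 (continued).** The affine maps preserving $P_{\varepsilon,\tau}$ are the separate orthogonal transformations of $x$ and $y$. Hence $S$ is proportional to $\operatorname{diag}(rI_p,I_q)$ for some $r>0$. Also $J_x=\iota I_p$, where $\iota\le\bar\iota=1-\varepsilon+\varepsilon/\tau^2$ by convexity of the Fisher information. Thus

$$\Omega=\Big[\frac1{\sigma^2}+\frac{(1/r-1/\sigma^2)^2}{\iota-1/\sigma^2}\Big]I_{pq}.\tag{3}$$

From $\sigma^2\bar\iota-1=\varepsilon(1-\varepsilon)(\tau-1/\tau)^2$ we see that the bracket is at least $1/(1-\varepsilon)$ when $r\le1$. So a scatter estimator that is not stretched by the good leverage points does no better than deleting them, whatever their distance.

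## 3 Bias versus variance

To see what a larger $r$ costs, define the *maximum bias* $b(\varepsilon)$ of a slope estimator as the infimum of all $L$ such that

$$\Pr(\|\hat{\mathcal B}\|>L)\to0\quad\text{under }(1-\varepsilon)\Phi+\varepsilon H,\ \text{for every distribution }H .$$

Here $\|\cdot\|$ is the operator norm. We call the estimator *robust* if $b(\varepsilon)<\infty$ for some $\varepsilon>0$. Let $b_0(\varepsilon)$ be the maximum bias of unweighted MCD regression with 50% trimming, which is finite for $\varepsilon<1/2$. Put

$$\kappa(b)=\big(b+\sqrt{1+b^2}\big)^2,\qquad\text{so that}\qquad b=\frac{\kappa-1}{2\sqrt\kappa}.$$

**Theorem 3.** *(a) Let a plug-in estimator satisfy $b(\varepsilon)\le b<\infty$. Then at $P_{\varepsilon,\tau}$, for all $j,k$ and all $u>0$,*

$$\limsup_{n\to\infty}\Pr\big(\sqrt n\,|\hat{\mathcal B}_{jk}|\le u\big)\le\Pr\big(|N(0,v)|\le u\big),\qquad v=\frac1{\kappa(b)^2\,(1-\varepsilon+\varepsilon/\tau^2)}.\tag{4}$$

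*(b) Let $\varepsilon<1/2$ and $b>b_0(\varepsilon)$. For every large $\tau$ there is a plug-in estimator with $b(\varepsilon)\le b$ and $\sqrt n\operatorname{vec}\hat{\mathcal B}\to N(0,v_\tau I_{pq})$ at $P_{\varepsilon,\tau}$, where*

$$\lim_{\tau\to\infty}v_\tau=\frac{1}{(1-\varepsilon)\big(b+\sqrt{1+b^2}\big)^4}.$$

Part (a) needs no convergence assumption on the scatter estimator. It shows that distant good leverage points can only be used at the expense of bias. To reduce the standard error tenfold, compared with deleting them, one must accept a maximum bias of at least $1.42$.

## 4 Reciprocal regression

One might hope to keep the symmetry between the variables by some device other than (1). We call a slope estimator *equivariant* if it has the regression, $x$-affine and $y$-affine equivariance considered by Rousseeuw et al. (2004). Together these say that

$$\hat{\mathcal B}(XA+1_nv^t,\;YC+XG+1_nw^t)=A^{-1}\big(\hat{\mathcal B}(X,Y)C+G\big)\tag{5}$$

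for all nonsingular $A,C$ and all $G,v,w$. We call it *reciprocal* if, for every dataset, $\hat{\mathcal B}_{11}$ vanishes exactly when it vanishes after the columns $x_1$ and $y_1$ have been interchanged.

Reciprocity only asks that the two regressions agree on whether $x_1$ and $y_1$ are related. It holds for any method whose forward and reverse coefficients always have the same sign. In particular it holds for (1), where both have the sign of a partial covariance.

**Theorem 4.** *Let $p+q\ge3$, and let $\hat{\mathcal B}$ be equivariant and reciprocal.*

*(a) For each dataset there is a positive definite matrix $S$ of size $p+1$ with the following property. After any nonsingular linear transformation $M$ of $(x_1,\dots,x_p,y_1)$, the first column of $\hat{\mathcal B}$ is given by (1) applied to $MSM^t$.*

*(b) If $p=1$ or $q=1$, then $\hat{\mathcal B}$ is a plug-in estimator.*

The geometric fact behind this is due to Birkhoff and von Neumann (1936) and Kakutani and Mackey (1944). It resembles the theorem that orthogonality in a normed space of dimension at least three is symmetric only for inner product spaces (James 1947). Both facts fail in the plane, and this has a statistical counterpart.

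Call an estimator *uniformly efficient* if there is a $c>0$ with the following property. At every model with Gaussian errors, and carriers with a density and finite variance, $\sqrt n\operatorname{vec}\hat{\mathcal B}$ has a centered normal limit with covariance matrix at most $c^{-1}$ times that of least squares.

**Theorem 5.** *(a) If $p+q\ge3$, then (4) holds for every equivariant reciprocal estimator with $b(\varepsilon)\le b<\infty$. Hence no equivariant estimator is reciprocal, robust and uniformly efficient.*

*(b) If $p=q=1$, there is an equivariant reciprocal estimator with $b(\varepsilon)<\infty$ for $\varepsilon<1/4$ which is uniformly efficient with $c=1$.*

Each pair of properties in (a) is familiar. Least squares is reciprocal and uniformly efficient. MCD regression is reciprocal and robust. MM-estimators are robust, with an efficiency that does not depend on the design.

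## 5 Reweighted regression

We now return to the last step of Rousseeuw et al. (2004). Given estimates $(\hat{\mathcal B},\hat\alpha,\hat\Sigma_e)$, an *R-step* retains the points whose residuals satisfy $r_i^t\hat\Sigma_e^{-1}r_i\le\chi^2_{q,1-\delta}$. It returns their least squares fit, and their residual covariance matrix multiplied by a consistency factor.

Let $e\sim N(0,I_q)$ and $\hat\Sigma_e\to sI_q$ in probability. Put

$$c^2=s\chi^2_{q,1-\delta},\qquad\pi_0=\Pr(\chi_q^2\le c^2),\qquad\pi_2=\Pr(\chi^2_{q+2}\le c^2),\qquad\lambda=1-\pi_2/\pi_0\in(0,1).$$

It is known that such a step retains a fraction $\lambda$ of the initial error (He and Portnoy 1992; Welsh and Ronchetti 2002; see Lopuhaä 1999 for location and scatter). Combining this with Theorem 1 gives a bound for all plug-in starts at once.

**Theorem 6.** *In Theorem 1 let $e\sim N(0,I_q)$. Suppose also that $\sqrt n\hat\alpha$ is bounded in probability and $\hat\Sigma_e\to sI_q$ in probability, with $s>0$. Apply $k$ R-steps, and let $\Lambda>0$ be the product of their factors $\lambda$. Then every subsequential limit law of $\sqrt n$ times the resulting vectorized slope is the convolution of*

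$$N\big(0,\ \Omega_0+\Lambda^2\Delta D^+\Delta\big)$$

*with another distribution.*

**Example 1 (continued).** For a start with $r=s=1$, the efficiency relative to least squares is at most $[1+\Lambda^2\varepsilon\tau^2/(1-\varepsilon)]^{-1}$. Table 1 evaluates this bound in a setting with $\lambda=0.029$. One step divides the extra term by about 1200, which supports the recommendation of Rousseeuw et al. (2004). Still, for fixed $k$ the efficiency tends to zero as $\tau\to\infty$, as long as $r$ and $s$ stay bounded.

| R-steps | $\tau=3$ | $\tau=10$ | $\tau=100$ | $\tau=1000$ |
|---|---|---|---|---|
| 0 | 0.500 | 0.083 | 0.001 | 0.000 |
| 1 | 0.999 | 0.991 | 0.515 | 0.010 |
| 2 | 1.000 | 1.000 | 0.999 | 0.926 |

Table 1: Upper bounds on the efficiency at $P_{0.1,\tau}$ for $q=4$, $\delta=0.01$ and $r=s=1$.

## 6 Conclusions

A robust plug-in regression can profit from distant good leverage points only by accepting more bias, at a rate that we have determined. With three or more variables, the same lower bound applies to every equivariant method whose forward and reverse coefficients vanish together. Uniform efficiency therefore requires some ingredient that treats the responses differently from the carriers. The R-step is such an ingredient, although a fixed number of steps only damps the loss.

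The estimators in Theorems 2 and 3(b) depend on the model and serve to prove sharpness. We do not know whether a single scatter estimator reaches efficiency $1/2$ at all smooth models.

## Appendix

For $p\times q$ matrices $U,W$, let $M_{U,W}$ be the map $(x,y)\mapsto(x+Wy,y)$ followed by $(x,y)\mapsto(x,y+U^tx)$. It has determinant one. Write $M_n=M_{U/\sqrt n,W/\sqrt n}$.

**Lemma 1.** *At a regular model, let $T_n$ be an $\mathbb R^{pq}$-valued statistic such that $\sqrt nT_n$ converges in distribution. Suppose that for some symmetric matrix $\Delta$ and all $U,W$,*

$$\sqrt n\,\big[T_n(ZM_n^t)-T_n(Z)\big]\to\operatorname{vec}U+(\Omega_0+\Delta)\operatorname{vec}W\tag{6}$$

*in probability. Then the limit law has $N(0,\Omega_0+\Delta D^+\Delta)$ as a convolution factor, and $\Delta$ vanishes on the kernel of $D$. The same holds along subsequences.*

**Proof of Lemma 1.** The $L^2$ norm of $\sqrt f(\cdot-a)-\sqrt f+a^t\nabla\sqrt f$ is $o(\|a\|)$, and is at most a constant times $\|a\|$. Put $a=U^tx$ and integrate its square over $x$. By dominated convergence, the shear in $U$ is differentiable in quadratic mean, with score $x^tU\psi_e$. Likewise the shear in $W$ has score $\psi_x^tWe$. Both act on $L^2$ as strongly continuous unitary groups. Hence the family of laws of $M_{U,W}z$ is differentiable in quadratic mean at zero, with scores

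$$\ell_1=\psi_e\otimes x\quad\text{for }\operatorname{vec}U,\qquad\ell_2=e\otimes\psi_x\quad\text{for }\operatorname{vec}W .$$

Integration by parts gives $Ex\psi_x^t=I_p$ and $Ee\psi_e^t=I_q$. By independence,

$$\operatorname{Cov}\ell_1=\Omega_0^{-1},\qquad\operatorname{Cov}\ell_2=V_e\otimes J_x,\qquad E\ell_1\ell_2^t=I_{pq}.$$

Reparametrize by $w=\operatorname{vec}W$ and $a=\operatorname{vec}U+\Omega_0w$. The scores become $\ell_1$ and $\ell_2-\Omega_0\ell_1$, with information matrix $\operatorname{diag}(\Omega_0^{-1},D)$. The limit in (6) becomes $a+\Delta w$.

Thus $\sqrt nT_n-(a+\Delta w)$ has the same limit law under all local alternatives, so $T_n$ is a regular estimator of this linear parameter. Restrict $w$ to the range of $D$, where the information is nonsingular. Hájek's convolution theorem (van der Vaart 1998, Theorem 8.8) gives the Gaussian factor with covariance matrix $\Omega_0+\Delta D^+\Delta$.

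If $a=0$ and $Dw=0$, the score is zero, so the total variation distance between the laws of $ZM_n^t$ and $Z$ tends to zero. The limit law is then invariant under translation by $\Delta w$, which forces $\Delta w=0$. ∎

**Proof of Theorem 1.** Normalize $\hat S$ to determinant one. Then $\hat S_{xy}=\hat S_{xx}\hat{\mathcal B}=O_P(n^{-1/2})$, so $S$ is block diagonal. Moreover,

$$(M_n\hat SM_n^t)_{xy}=\hat S_{xy}+n^{-1/2}(\hat S_{xx}U+W\hat S_{yy})+O_P(n^{-1}),$$

and $(M_n\hat SM_n^t)_{xx}=\hat S_{xx}+O_P(n^{-1/2})$. So $\sqrt n\hat{\mathcal B}$ changes by $U+S_x^{-1}WS_e+o_P(1)$. This is (6) with $\Omega_0+\Delta=S_e\otimes S_x^{-1}$, and Lemma 1 gives (2).

Since $\Delta$ vanishes on the kernel of $D$, we have $\Omega=\Omega_0$ only if $\Delta=0$. The latter means that $S_x=cV_x$ and $S_e=cJ_e^{-1}$ for some $c>0$. ∎

**Proof of Theorem 2.** For a nonsingular affine map $Az=A_0z+a$, put

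$$L_n(A)=\frac1n\sum_{i=1}^n\rho(Az_i)-\log|\det A_0| .$$

If $L_n$ has minimizers and they all give the same value of $A_0^{-1}S(A_0^{-1})^t$, let $\hat S$ be that value. Otherwise let $\hat S$ be the empirical covariance matrix. This defines a scatter estimator.

Let $\mathcal K$ be the group of affine maps preserving $P$. It is closed and preserves the mean and covariance matrix, so it is compact. For $K\in\mathcal K$ we have $L_n(KA)=L_n(A)$. By the information inequality, $EL_n$ is minimal exactly on $\mathcal K$.

Apply the uniform law of large numbers on the unit sphere of all affine maps. It shows that, with probability tending to one, $n^{-1}\sum_i\|Az_i\|\ge c_1(\|A_0\|+\|a\|)$ for all $A$, with a fixed $c_1>0$. By the growth condition on $\rho$, minimizers then exist and lie in a fixed compact subset of the affine group. By uniform convergence on that set, they approach $\mathcal K$.

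Let $\mathfrak m$ be a linear complement of the Lie algebra of $\mathcal K$. Every $A$ close to $\mathcal K$ equals $K\exp(m)$ with $K\in\mathcal K$ and small $m\in\mathfrak m$. The Fisher information for $m$ at zero is nonsingular. Indeed, if the score in direction $m$ vanishes, the density is constant along the group $\exp(um)$, $u\in\mathbb R$, which therefore lies in $\mathcal K$.

Near $m=0$ the first two derivatives of the log density are continuous and bounded by a multiple of $1+\|z\|^2$, and the densities have a common exponentially decreasing bound. So the Hessian of $EL_n$ at zero is the Fisher information, and the Hessian of $L_n$ converges uniformly near zero. With probability tending to one there is therefore a unique minimizer $\hat m$ near zero. By Taylor expansion it is asymptotically normal with the inverse information as covariance matrix. Since $S$ is admissible, all minimizers $K\exp(\hat m)$ give the same $\hat S$, and $\hat S\to S$.

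By the delta method, $\hat{\mathcal B}$ attains the information bound for the slope of $A_0^{-1}S(A_0^{-1})^t$ in the family of affine images of $P$. The scores of this family are spanned by $\ell_1$, $\ell_2$ and the scores of affine maps acting on $x$ alone or on $y$ alone. The latter maps leave the slope at zero. Their scores are functions of $x$ alone or of $e$ alone, hence orthogonal to $\ell_1$ and $\ell_2$. The bound is therefore that of the two shears, namely $\Omega$. ∎

**Proof of Corollary 1.** (a) The matrix $S$ is invariant under permutations of the coordinates and $S_{xy}=0$, so $S=I_d$. Then $\Omega_0=j^{-1}I_{pq}$, and (2) gives $\Omega=2(j+1)^{-1}I_{pq}$.

(b) Let $V=\operatorname{diag}(V_x,V_e)$ and $J=\operatorname{diag}(J_x,J_e)$, and let $S$ be the unique positive definite solution of $SJS=V$. It is block diagonal, and it is admissible by uniqueness. After separate linear transformations of $x$ and $y$ we may assume that $S=I_d$ and that $V=J$ is diagonal. Then $\Omega_0$ and $\Omega$ are diagonal, with corresponding entries of the form $1/j$ and $2/(j+1)$. Now apply Theorem 2. ∎

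**Proof of Theorem 3.** (a) By equivariance it suffices to treat $\beta=\hat{\mathcal B}_{11}$. Let $(s_{xx},s_{xy},s_{yy})$ be the entries of the partial scatter matrix of $(x_1,y_1)$ given $x_2,\dots,x_p$, and put $r=s_{xx}/s_{yy}$. Then $\beta=s_{xy}/s_{xx}$. After interchanging $x_1$ and $y_1$ the coefficient is $\beta^*=r\beta$.

Fix $\kappa'>\kappa(b)$ and put $a=\sqrt{\kappa'}$. Rotate $(x_1,y_1)$ into $(x_1-ay_1,\ ax_1+y_1)/\sqrt{1+a^2}$. The coefficient becomes

$$\beta'=\frac{(1-1/r)a+\beta(1-a^2)}{1+a^2/r-2a\beta}.$$

On the event $\{\sqrt n|\beta|\le u,\ r\ge\kappa'\}$ we have, uniformly,

$$\beta'\ge\frac{\kappa'-1}{2\sqrt{\kappa'}}-o(1),\qquad\text{where}\quad\frac{\kappa'-1}{2\sqrt{\kappa'}}>b .$$

The rotated data again come from a distribution $(1-\varepsilon)\Phi+\varepsilon H$. So this event has probability tending to zero, and

$$\Pr(\sqrt n|\beta|\le u)\le\Pr(\sqrt n|\beta^*|\le\kappa'u)+o(1).\tag{7}$$

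Condition on the mixture scales $\sigma_i\in\{1,\tau\}$ and on all columns except $x_1$. The $x_{i1}$ are then independent $N(0,\sigma_i^2)$. Put

$$Q=\sum_iy_{i1}^2/\sigma_i^2,\qquad\bar\beta=Q^{-1}\sum_ix_{i1}y_{i1}/\sigma_i^2 .$$

Then $\bar\beta\sim N(0,1/Q)$, independently of the vector $(x_{i1}-\bar\beta y_{i1})_i$. By regression equivariance, $\beta^*-\bar\beta$ is a function of that vector. A centered normal law gives a centered interval more mass than any translate of it. Hence $\beta^*$ is conditionally no more likely than $\bar\beta$ to lie in a centered interval. Since $Q/n\to\bar\iota$, inequality (4) follows from (7) by letting $\kappa'\downarrow\kappa(b)$.

(b) If $S$ has condition number at most $\kappa$, the Kantorovich inequality gives $w^tSw\ge2\sqrt\kappa(\kappa+1)^{-1}\|w\|\|Sw\|$. For $w=(w_x,0)$ this yields $\|S_{xx}w_x\|\ge2\sqrt\kappa(\kappa+1)^{-1}\|Sw\|$, and hence

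$$\|S_{xx}^{-1}S_{xy}\|\le\frac{\kappa-1}{2\sqrt\kappa}.\tag{8}$$

We first check that $b_0(\varepsilon)<\infty$. With probability tending to one, every half sample contains a fixed positive fraction of the Gaussian points. By the Glivenko–Cantelli theorem for slabs, its covariance matrix has smallest eigenvalue bounded below. Some half sample consists of Gaussian points only and has bounded determinant. So the MCD has bounded condition number, with a bound not depending on $H$, and (8) applies.

Next consider the normal laws satisfying $(1-\varepsilon)N(\mu,\Sigma)\le P_{\varepsilon,\tau}$ as measures. Let $\phi_{\mu,\Sigma}$ be such a density, $\phi$ the density of $\Phi$, and $h_\tau$ that of the wide component. With $\varepsilon'=\varepsilon/(1-\varepsilon)<1$,

$$(\phi_{\mu,\Sigma}-\phi)_+\le\min(\phi_{\mu,\Sigma},\ \varepsilon'h_\tau).$$

So the total variation distance to $\Phi$ is at most $\varepsilon'$, which confines $(\mu,\Sigma)$ to a compact set not depending on $\tau$. As $\sup h_\tau\to0$, the integral of the right side tends to zero uniformly on that set. Hence the supremum $c_\tau$ of the condition numbers of these $\Sigma$ tends to one.

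Put $r_\tau=\kappa(b)/c_\tau$, which exceeds one for large $\tau$. Let $\hat S_\tau$ be the estimator of Theorem 2 for $P_{\varepsilon,\tau}$ and $S=\operatorname{diag}(r_\tau I_p,I_q)$. We combine it with the MCD, in the spirit of the cross-checking of He and Wang (1996). Measure the distance between two distributions by their largest difference on a halfspace. Use $\hat S_\tau$ if the empirical distribution lies at distance at most $n^{-1/4}$ from the set of nonsingular affine images of $P_{\varepsilon,\tau}$. Otherwise use the MCD. This rule is affine invariant, so it defines a scatter estimator.

Let the data come from $F=(1-\varepsilon)\Phi+\varepsilon H$. The empirical distribution is within $O_P(n^{-1/2})$ of $F$. There are two cases.

*Case 1: $F$ is not an affine image of $P_{\varepsilon,\tau}$.* Then it has positive distance from these images. Otherwise a sequence of images would converge weakly to $F$. By tightness the maps would have a limit point $A$ with $F=AP_{\varepsilon,\tau}$, and $A$ would be nonsingular because $F$ is not concentrated on a hyperplane. So the MCD is used with probability tending to one, and the bias is at most $b_0(\varepsilon)<b$.

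*Case 2: $F=AP_{\varepsilon,\tau}$.* Then $\hat S_\tau$ is used with probability tending to one, and it converges to $A_0SA_0^t$. The law $A^{-1}\Phi$ is one of the normal laws above. So the limit has condition number at most $r_\tau c_\tau=\kappa(b)$, and by (8) the bias is at most $b$.

At $P_{\varepsilon,\tau}$ itself the asymptotic variance is (3) with $r=r_\tau$. As $\tau\to\infty$ we have $\sigma^2\to\infty$ and $r_\tau\to\kappa(b)$. Also $\iota\to1-\varepsilon$, by $\iota\le\bar\iota$ and Fatou's lemma. This gives the stated limit. ∎

The next lemma is the classical fact mentioned in Section 4.

**Lemma 2.** *Let $E$ be a real vector space of finite dimension at least three, and $\perp$ a symmetric relation on $E\setminus\{0\}$. Suppose that each $a^\perp=\{b:a\perp b\}\cup\{0\}$ is a hyperplane not containing $a$. Then $\perp$ is the orthogonality of an inner product, which is unique up to a positive factor.*

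**Proof of Lemma 2.** For a subspace $L$, let $L^\perp$ be the intersection of the $a^\perp$ over the nonzero $a\in L$. By symmetry it suffices to intersect over a basis of $L$. As $L\cap L^\perp=\{0\}$, the codimension of $L^\perp$ equals $\dim L$, and so $L^{\perp\perp}=L$.

Mapping $L$ to the annihilator of $L^\perp$ is thus an isomorphism between the subspace lattices of $E$ and its dual. The real field has no nontrivial automorphism. By the fundamental theorem of projective geometry (Artin 1957, Chapter II), this isomorphism is induced by a linear map, unique up to a factor.

So $a\perp b$ is equivalent to $\langle a,b\rangle=0$ for a bilinear form that is unique up to a factor. The transposed form has the same property, so the form is symmetric or skew. Since $\langle a,a\rangle\ne0$ on the connected set $E\setminus\{0\}$, it is symmetric and definite. ∎

**Proof of Theorem 4.** Fix the dataset, and let $\mathcal V$ be the space of linear combinations of the $d$ variables. Each basis $\xi_1,\dots,\xi_p,\eta_1,\dots,\eta_q$ of $\mathcal V$ gives a transformed dataset and an estimate $\hat{\mathcal B}$. Define a projection of $\mathcal V$ onto $\mathcal U=\operatorname{span}(\xi_1,\dots,\xi_p)$ by $\eta_k\mapsto\sum_j\hat{\mathcal B}_{jk}\xi_j$. By (5), this projection depends only on $\mathcal U$. Call its kernel $N(\mathcal U)$.

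Let $\mathcal U'=\operatorname{span}(\eta_1,\xi_2,\dots,\xi_p)$. Then $\hat{\mathcal B}_{11}=0$ if and only if $N(\mathcal U)\cap\mathcal U'\ne\{0\}$. So for all $p$-dimensional $\mathcal U,\mathcal U'$ meeting in dimension $p-1$, reciprocity gives

$$N(\mathcal U)\cap\mathcal U'\ne\{0\}\iff N(\mathcal U')\cap\mathcal U\ne\{0\}.\tag{9}$$

If $p=1$, write $a\perp b$ when $b\in N(\operatorname{span}a)$. By (9) and Lemma 2 this comes from an inner product on $\mathcal V$, for which all the projections are orthogonal.

If $p\ge2$, let $\mathcal X=\operatorname{span}(x_1,\dots,x_p,y_1)$. For a nonzero linear functional $a$ on $\mathcal X$, the space $N(\ker a)\cap\mathcal X$ is a line. Let $n_a$ span it, so that $a(n_a)\neq0$. Write $a\perp b$ when $b(n_a)=0$. This relation is symmetric by (9). Lemma 2 gives an inner product on the dual of $\mathcal X$ for which $n_a$ is proportional to the vector representing $a$. In the corresponding inner product on $\mathcal X$, the vector $n_a$ is normal to $\ker a$. So the projections onto hyperplanes of $\mathcal X$, restricted to $\mathcal X$, are orthogonal.

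In both cases the Gram matrix of $x_1,\dots,x_p,y_1$ has the property in (a). If $p=1$ or $q=1$, the inner product is defined on all of $\mathcal V$ and is unique up to a factor. Scale the Gram matrix of the $d$ variables to have the determinant of the empirical covariance matrix. By uniqueness this is a scatter estimator, which proves (b). ∎

**Proof of Theorem 5.** (a) The proof of Theorem 3(a) used only equivariance and the expressions for $\beta$, $\beta^*$ and $\beta'$. These follow from Theorem 4(a), so (4) holds. The efficiency at $P_{\varepsilon,\tau}$ is therefore at most $\kappa(b)^2\bar\iota/\sigma^2$, which tends to zero as $\tau\to\infty$.

(b) Let $\hat V$ be the empirical covariance matrix. Let $\hat C$ be the scatter part of the bivariate $t$ M-estimator with two degrees of freedom. Its functional is uniquely defined and weakly continuous on the weakly open set of laws giving mass less than $1/2$ to points and less than $3/4$ to lines (Dudley et al. 2009). Its breakdown value at $\Phi$ is $1/4$ (Dümbgen and Tyler 2005). If $\hat C$ does not exist we use least squares.

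Both matrices define inner products on the plane $\mathcal V$. Choose a $\hat C$-orthonormal basis $u_1,u_2$ in which $\hat V$ is proportional to $\operatorname{diag}(r,1)$ with $r\ge1$. Represent the line through $u_1\cos\theta+u_2\sin\theta$ by $\theta\in(-\pi/2,\pi/2]$, and put $\theta_r=\arctan r$. Define a map $\omega$ on lines as follows.

- If $r>2$ and $\pi/4<|\theta|<\theta_r$, put $\omega(\theta)=\theta-\operatorname{sign}(\theta)(\pi/4+\theta_r)$.
- Otherwise let $\omega(\theta)$ be the $\hat V$-orthogonal line, given by $\tan\theta\tan\omega(\theta)=-r$.

For $r>2$ the first rule interchanges the two exceptional arcs, and the second interchanges $\{|\tan\theta|\le1\}$ with $\{|\tan\theta|\ge r\}$. So $\omega$ is an involution without fixed points. It does not depend on the choice of basis: for $r>2$ the basis is unique up to signs, and $\omega$ commutes with $\theta\mapsto-\theta$.

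Define $\hat{\mathcal B}$ by requiring that $y-\hat{\mathcal B}x$ span the image under $\omega$ of the line through $x$. This estimator is equivariant. It is reciprocal because $\omega$ is an involution.

Each line makes a $\hat C$-angle of at least $\pi/4$ with its image. For $r>2$ this holds because $|\theta-\omega(\theta)|\in[\pi/2,3\pi/4]$. For $r\le2$ the tangent of the angle is at least $2\sqrt r/(r-1)>1$. Consequently

$$|\hat{\mathcal B}-\hat C_{xy}/\hat C_{xx}|\le(\hat C_{yy}/\hat C_{xx})^{1/2},$$

and $b(\varepsilon)<\infty$ for $\varepsilon<1/4$.

Now consider a model with Gaussian errors, and carriers with a density and finite variance. By symmetry in $y$, both $\hat C$ and $\hat V$ converge to positive definite diagonal matrices. If $r\to1$, the first rule is eventually not used. Otherwise the basis converges to the coordinate axes, so the angle of $x$ tends to $0$ or $\pi/2$ modulo $\pi$, while $\theta_r$ stays away from $\pi/2$. In both cases $\hat{\mathcal B}$ equals least squares with probability tending to one. ∎

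**Proof of Theorem 6.** Let $P_n$ be the empirical measure, $u=(x^t,1)^t$ and $T=(\mathcal B^t,\alpha)^t$. Let $w_{T,\Sigma}(z)$ be the indicator that an R-step from $(T,\Sigma)$ retains $z$, and put $w_0=I(\|y\|\le c)$.

The entries of $w_{T,\Sigma}uy^t$ form VC classes with the square integrable envelope $\|u\|\|y\|$. They are continuous in $L^2(P)$ at $(0,sI_q)$. Hence at the initial estimates

$$(P_n-P)\,w_{\hat T,\hat\Sigma_e}uy^t=P_nw_0uy^t+o_P(n^{-1/2}).$$

Similarly, the uniform law of large numbers gives $P_nw_{\hat T,\hat\Sigma_e}uu^t\to\pi_0Euu^t$.

With $\phi$ now the standard normal density on $\mathbb R^q$, we have $Pw_{T,\Sigma}uy^t=E[u\,m_\Sigma(T^tu)^t]$, where

$$m_\Sigma(v)=\int_{\xi^t\Sigma^{-1}\xi\le\chi^2_{q,1-\delta}}(\xi+v)\,\phi(\xi+v)\,d\xi .$$

Here $m_\Sigma(0)=0$. The derivative in $v$ is bounded, is continuous in $(v,\Sigma)$, and equals $(\pi_0-\pi_2)I_q$ at $(0,sI_q)$. So by dominated convergence $Pw_{T,\Sigma}uy^t=(\pi_0-\pi_2)E[uu^t]T+o(\|T\|)$. The new slope is therefore

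$$\lambda\hat{\mathcal B}+(1-\lambda)\tilde{\mathcal B}+o_P(n^{-1/2}),\qquad\tilde{\mathcal B}=\pi_2^{-1}V_x^{-1}P_n\varphi,\qquad\varphi(z)=xy^tI(\|y\|\le c).\tag{10}$$

The same calculation shows that the new intercept is $O_P(n^{-1/2})$. The new error scatter converges to a positive multiple of $I_q$, so (10) can be iterated. By contiguity, (10) also holds for the sheared sample $ZM_n^t$.

For $M$ near the identity, the entries of $\varphi(Mz)$ form VC classes with an envelope proportional to $\|z\|$, and they are continuous in $L^2(P)$ at the identity. Together with differentiability in quadratic mean, this gives

$$\sqrt n\,P_n(\varphi\circ M_n-\varphi)\to E\big[\varphi(z)\,(x^tUe+\psi_x^tWe)\big]=\pi_2(V_xU+W)$$

in probability. Since $\Omega_0=I_q\otimes V_x^{-1}$, the statistic $\operatorname{vec}\tilde{\mathcal B}$ satisfies (6) with $\Delta=0$. By (10), each R-step thus multiplies the matrix $\Delta$ in (6) by its factor $\lambda$. Lemma 1 with $\Lambda\Delta$ completes the proof. ∎
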